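\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{An Elementary Proof of Sample Efficiency for Long-Horizon Reinforcement Learning with Latent Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sam, Chen and Yu showed that when the action-value matrices of a finite-horizon MDP have rank $d$ and suitable anchor rows and columns, $\tilde O((|S|+|A|)\,\mathrm{poly}(d,H)/\eps^2)$ calls to a generative model suffice to learn an $\eps$-optimal policy. We give a short, self-contained proof of their three main theorems, with the same hypotheses, sample allocation and bounds. It consists of one algebraic identity, Hoeffding's inequality, and one recursion shared by all three theorems. No perturbation theorem for singular values or pseudoinverses is needed. The pseudoinverse in their estimator is computed with a threshold; a $3\times3$ example shows that the theorems are false if it is left unregularized. For incoherent matrices and random anchors, the same proof lowers the leading dependence on the rank from $d^3$ to $d^2$ and removes the condition number.
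\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm that assumes nothing about its Markov decision process (MDP) has to sample every state-action pair. Its cost therefore grows with the product $|S||A|$ of the sizes of the state and action spaces. If the action-value function is a low-rank $|S|\times|A|$ matrix, then a few rows and columns determine it, and one can aim for a cost proportional to $|S|+|A|$.

\head{Learning from Anchor States and Actions.}
Shah, Song, Xu and Yang \cite{ssxy} proposed to form empirical values $\hat Q$ only on a few anchor states $I$ and anchor actions $J$, and to fill in the matrix by
\begin{equation}\label{eq:plain}
\bar Q(s,a)=\hat Q(s,J)\,\hat Q(I,J)^\dagger\,\hat Q(I,a).
\end{equation}
Their analysis is limited to short horizons. Sam, Chen and Yu \cite{scy} obtained bounds polynomial in the horizon $H$ for two algorithms built on \eqref{eq:plain}: Low Rank Monte Carlo Policy Iteration (LR-MCPI) and Low Rank Empirical Value Iteration (LR-EVI). Their proof compares the pseudoinverse of the noisy anchor block with that of the true block, using Weyl's inequality and a perturbation theorem for pseudoinverses. It then runs a separate induction for each of three low-rank settings.

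\head{Our Contributions.}
We reprove the main results of \cite{scy}, their Theorems 7--9, without comparing two pseudoinverses. We write the two outer factors of \eqref{eq:plain} as combinations of the rows and columns of the \emph{noisy} block, plus small residuals. The pseudoinverse then cancels against the block in every term except the product of the two residuals. One recursion carries the resulting error through the horizon for both algorithms. Appendices~\ref{app:me} and~\ref{app:ind} contain the entire proof.

The original statements need one correction. If $\dagger$ in \eqref{eq:plain} is the exact Moore--Penrose inverse, they are false (Section~\ref{sec:example}). We discard singular values below an explicit threshold, computed from parameters that already determine the sample sizes. Under the conditions on which the original proof relies, this leaves the estimator unchanged (Section~\ref{sec:disc}).

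We also replace the matrix concentration argument for random anchors by an elementary one. It improves the bounds, as Table~\ref{tbl} shows. The lower bounds and the extensions in \cite{scy} are not treated here.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Anchors & $\Lambda$ in \cite{scy} & $\Lambda$ in this paper\\
\hline
Given & $\alpha^2k^3(|S|+|A|)+\alpha^4k^6$ & the same\\
Random & $\kappa^2\mu^3d^3(|S|+|A|)+\kappa^4\mu^6d^6$ & $\mu^2d^2(|S|+|A|)+\mu^4d^4$\\
\hline
\end{tabular}
\caption{The three sample complexities are $\tilde O(\Lambda H^4/\Delta_{\min}^2)$, $\tilde O(\Lambda H^6/\eps^2)$ and $\tilde O(\Lambda H^5/\eps^2)$. Here $k$ and $\alpha$ are the size and quality of the anchors, $\Delta_{\min}$ is the suboptimality gap, $\mu$ is the incoherence, and $\kappa$ is the condition number.}
\label{tbl}
\end{table}

\section{Related Work}

\head{Low-Rank Action-Value Functions.}
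The use of \eqref{eq:plain} inside value iteration is due to \cite{ssxy}. We keep two ideas of \cite{scy}. One is to sample the anchor block more heavily than the other entries. The other is to compare each estimate with its conditional mean rather than with $Q^*_h$, which is what prevents exponential growth in $H$. Stojanovic, Jedra and Proutiere \cite{sjp} later chose anchors from estimated leverage scores. Their result concerns discounted MDPs with bounded spikiness, and it depends on the condition number.

\head{Skeleton Decompositions.}
Formula \eqref{eq:plain} is a skeleton, or CUR, decomposition, and thresholding its middle factor goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{gtz}. The closest results to our Lemma~\ref{lem:me} are the bounds for thresholded skeletons of Chiu and Demanet \cite[Theorem 1.2]{cd}, Osinsky and Zamarashkin \cite{oz}, and Hamm and Huang \cite[Theorem 4.2]{hh}. These are stated in unitarily invariant norms. They already have the form of terms linear in the noise and the threshold, plus a quadratic term divided by the threshold. Lemma~\ref{lem:me} is an entrywise bound of this known form, proved directly. Our observation is that it needs only the anchor hypothesis of \cite{scy}, and that the two sampling rates of \cite{scy} balance all of its terms. The instability of unregularized skeletons is also known; see \cite{cd} and \cite[Example 1]{huang}.

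\head{Error Propagation and Random Sampling.}
Additive accumulation of errors in backward dynamic programming is standard; see \cite{psdp} for the version with rollouts. We only arrange the argument so that it covers both algorithms. Lower bounds on the singular values of sampled rows are usually derived from matrix concentration, as in \cite{cd,scy}. We use the randomized Kaczmarz iteration of Strohmer and Vershynin \cite{sv}, together with the energy bound familiar from matching pursuit \cite{mz}.

\section{Preliminaries}

An MDP has finite state and action spaces $S$ and $A$, horizon $H$, transition kernels $P_h$, and random rewards in $[0,1]$ with means $r_h(s,a)$. Write $[P_hV](s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. The values of a deterministic policy $\pi$ and the optimal values satisfy $V^\pi_{H+1}=V^*_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q^\pi_h&=r_h+P_hV^\pi_{h+1}, & V^\pi_h(s)&=Q^\pi_h(s,\pi_h(s)),\\
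Q^*_h&=r_h+P_hV^*_{h+1}, & V^*_h(s)&=\max_aQ^*_h(s,a).
\end{aligned}
\end{equation}
A policy $\pi$ is $\eps$-optimal if $\|V^*_h-V^\pi_h\|_\infty\le\eps$ for all $h$. A family $(Q_h)$ is $\eps$-optimal if $\|Q^*_h-Q_h\|_\infty\le\eps$ for all $h$. We take $0<\eps\le H$, since for larger $\eps$ every policy and the zero function are $\eps$-optimal. One sample is one call to a generative model, which returns a fresh reward and next state for a chosen triple $(s,a,h)$.

\head{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $i$-th largest singular value is $\sigma_i$. For lists $I$ of states and $J$ of actions, $Q(I,J)$ is the corresponding submatrix. Lists may contain repetitions. The failure probability is $\delta\in(0,1)$, and $\ell=\log(2H|S||A|/\delta)$.

\section{Failure of the Unregularized Estimator}\label{sec:example}

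Take $H=1$, $S=A=\{1,2,3\}$ and $I=J=(1,2)$. In every state, the mean rewards of the three actions are $(\frac12,\frac12,\frac14)$. The rewards at $(2,3)$ and $(3,2)$ carry additive noise uniform on $[-\frac14,\frac14]$. The reward at $(2,2)$ carries $\zeta$ times such noise, where $0<\zeta\le1$. All other rewards are deterministic.

For every $\zeta$, this MDP meets the hypotheses of Theorems 7--9 of \cite{scy} with $d=1$, $k=2$, $\alpha=\frac12$ and $\Delta_{\min}=\frac14$ (see Section~\ref{sec:asm} for the definitions). Both algorithms average the sampled rewards, apply \eqref{eq:plain}, and act greedily.

\begin{proposition}\label{prop:example}
For any fixed sample sizes, there is a $\zeta$ for which the exact Moore--Penrose inverse in \eqref{eq:plain} yields a policy that loses $\frac14$ at state $3$ with probability at least $\frac13$.
\end{proposition}

\begin{proof}
Let $\xi_{23}$, $\xi_{32}$ and $\zeta\xi_{22}$ be the averaged noises. Inverting the $2\times2$ block gives, almost surely,
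\[
\bar Q(3,\cdot)=\Big(\frac12,\ \ \frac12+\xi_{32},\ \ \frac14+\frac{\xi_{32}\,\xi_{23}}{\zeta\,\xi_{22}}\Big).
\]
The first two entries are at most $\frac34$. The variable $\xi_{32}\xi_{23}/\xi_{22}$ is symmetric and almost surely nonzero, and its law does not depend on $\zeta$. So the probability that the third entry exceeds $\frac34$ tends to $\frac12$ as $\zeta\to0$.
\end{proof}

Here the noise raises the rank of the anchor block, and the pseudoinverse divides by the spurious singular value. A threshold prevents this.

\section{Assumptions}\label{sec:asm}

We use the three settings of \cite{scy}, with rank $d\ge1$.

\begin{assumption}[Low-rank $Q^*$ with a gap]\label{asm:gap}
Each $Q^*_h$ has rank $d$, and every nonzero value of $V^*_h(s)-Q^*_h(s,a)$ is at least $\Delta_{\min}\in(0,H]$.
\end{assumption}

\begin{assumption}[Low-rank near-optimal policies]\label{asm:pol}
Each $Q^\pi_h$ has rank $d$ whenever $\pi$ is $\eps$-optimal.
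\end{assumption}

\begin{assumption}[Low-rank Bellman updates]\label{asm:upd}
Each $r_h+P_hV$ has rank $d$ whenever $\|V-V^*_{h+1}\|_\infty\le\eps$.
\end{assumption}

The model for Assumption~\ref{asm:upd} is a kernel of low Tucker rank that shares its factors with the reward. In that model, the rows (or the columns) of $r_h$ and of all the matrices $P_h(s'|\cdot,\cdot)$ lie in one $d$-dimensional space. Hence so do those of $r_h+P_hV$.

\begin{definition}[Anchors \cite{scy}]\label{def:anchor}
Lists $I,J$ of length at most $k$ are \emph{$(k,\alpha)$-anchors} for a rank-$d$ matrix $Q$ if $W=Q(I,J)$ has rank $d$ and $\|Q\|_\infty\le\alpha\,\sigma_d(W)$.
\end{definition}

Low rank enters our proof only through the following consequence, which does not mention $d$.

\begin{definition}[Weak anchors]\label{def:weak}
Lists $I,J$ of length at most $k$ are \emph{weak $(k,\alpha)$-anchors} for $Q$ if $\alpha k\ge1$ and, for every $s$ and $a$, there are vectors $x,y$ with
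\[
Q(s,\cdot)=x^\top Q(I,\cdot),\qquad Q(\cdot,a)=Q(\cdot,J)\,y,\qquad \|x\|,\|y\|\le\alpha\sqrt k .
\]
\end{definition}

\begin{lemma}\label{lem:weak}
$(k,\alpha)$-anchors are weak $(k,\alpha)$-anchors.
\end{lemma}

For random anchors we also need incoherence. A rank-$d$ matrix with compact singular value decomposition $U\Sigma Y^\top$ is \emph{$\mu$-incoherent} if the rows of $U$ have squared norm at most $\mu d/|S|$ and the rows of $Y$ have squared norm at most $\mu d/|A|$. Its condition number is $\kappa=\sigma_1/\sigma_d$.

\section{Algorithm}

\subsection{Formal Algorithm Statement}

The inputs are lists $I_h,J_h$, their parameters $(k,\alpha)$, and an accuracy $\beta$ for each step. Set
\begin{equation}\label{eq:params}
\tau=\frac{\beta}{10\alpha^2k},\qquad
N_h=\Big\lceil\frac{450\,(H-h+1)^2\alpha^2k^2\ell}{\beta^2}\Big\rceil,\qquad
N_h^\#=\lceil\alpha^2k^2N_h\rceil .
\end{equation}
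Let $\Omega_h=(I_h\times A)\cup(S\times J_h)$ and $\hat V_{H+1}=0$. For $h=H,\dots,1$, do the following.
\begin{itemize}
\item {\bf Step 1.} For $(s,a)\in\Omega_h$, let $\hat Q_h(s,a)$ be an average of independent draws. Use $N_h^\#$ draws if $(s,a)\in I_h\times J_h$, and $N_h$ otherwise.
\begin{itemize}
\item[(a)] In LR-EVI, a draw is the reward of one transition from $(s,a,h)$ plus the value of $\hat V_{h+1}$ at the next state.
\item[(b)] In LR-MCPI, a draw is the total reward of a trajectory that starts at $(s,a,h)$ and then follows $\hat\pi_{h+1},\dots,\hat\pi_H$.
\end{itemize}
\item {\bf Step 2.} Complete $\hat Q_h$ to a matrix $\bar Q_h$ by \eqref{eq:est} below.
\item {\bf Step 3.} Choose $\hat\pi_h(s)\in\arg\max_a\bar Q_h(s,a)$ and set $\hat V_h(s)=\max_a\bar Q_h(s,a)$.
\end{itemize}

\subsection{Matrix Estimation Subroutine}

Let $\hat W=\hat Q(I,J)$ have singular value decomposition $\sum_i\hat\sigma_ip_iq_i^\top$. The estimate is
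\begin{equation}\label{eq:est}
\bar Q(s,a)=\hat Q(s,J)\,G\,\hat Q(I,a),\qquad G=\sum_{i:\ \hat\sigma_i>\tau}\hat\sigma_i^{-1}q_ip_i^\top .
\end{equation}
The products $\hat WG$ and $G\hat W$ are orthogonal projections, and $\hat W-\hat WG\hat W=\sum_{i:\,\hat\sigma_i\le\tau}\hat\sigma_ip_iq_i^\top$. Thus, for any data,
\begin{equation}\label{eq:G}
\|\hat WG\|\le1,\qquad \|G\hat W\|\le1,\qquad \|\hat WG\hat W-\hat W\|\le\tau,\qquad \|G\|\le1/\tau .
\end{equation}

\section{Main Results}

Put $\Lambda=\alpha^2k^3(|S|+|A|)+\alpha^4k^6$. The following are Theorems 7, 8 and 9 of \cite{scy}, for the estimator \eqref{eq:est}.

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{asm:gap} hold, and let $I_h,J_h$ be $(k,\alpha)$-anchors for $Q^*_h$ for each $h$. With $\beta=\Delta_{\min}/3$, LR-MCPI uses $O(\Lambda H^4\ell/\Delta_{\min}^2)$ samples, and $\hat\pi$ is optimal with probability at least $1-\delta$.
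\end{theorem}

\begin{theorem}\label{thm:pol}
Let Assumption~\ref{asm:pol} hold, and let $I_h,J_h$ be $(k,\alpha)$-anchors for $Q^{\hat\pi}_h$ for each $h$. With $\beta=\eps/(2H)$, LR-MCPI uses $O(\Lambda H^6\ell/\eps^2)$ samples, and $\hat\pi$ and $\bar Q$ are $\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:upd}
Let Assumption~\ref{asm:upd} hold, and let $I_h,J_h$ be $(k,\alpha)$-anchors for $r_h+P_h\hat V_{h+1}$ for each $h$. With $\beta=\eps/(2H)$, LR-EVI uses $O(\Lambda H^5\ell/\eps^2)$ samples, and $\hat\pi$ and $\bar Q$ are $\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

As in \cite{scy}, the last two anchor hypotheses concern matrices that depend on the run. We exhibit an event of probability at least $1-\delta$ on which the hypothesis implies the conclusion. Weak anchors suffice in all three theorems, and random sampling supplies them.

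\begin{lemma}\label{lem:random}
Let $Q$ have rank $d$ and be $\mu$-incoherent, and let $\rho\in(0,1)$. Let $I$ and $J$ each consist of $k\ge\mu d\log(8d/\rho)$ independent uniform indices. With probability at least $1-\rho$, they are weak $(k,2/\sqrt k)$-anchors for $Q$.
\end{lemma}

\begin{corollary}\label{cor:random}
In any of Theorems~\ref{thm:gap}--\ref{thm:upd}, replace the anchor hypothesis by the hypothesis that the same matrices have rank $d$ and are $\mu$-incoherent. At each step, draw fresh uniform lists of length $k=\lceil\mu d\log(8dH/\delta)\rceil$, and use $\alpha=2/\sqrt k$. Then the conclusion holds with probability at least $1-2\delta$, and $\Lambda=4k^2(|S|+|A|)+16k^4$.
\end{corollary}

\subsection{Proof Sketch}

All the matrix analysis needed for the theorems is in Lemma~\ref{lem:weak} and the following deterministic bound.

\begin{lemma}\label{lem:me}
Let $I,J$ be weak $(k,\alpha)$-anchors for $Q$, and let $\tau>0$. Suppose that $|\hat Q-Q|\le\tau/k$ on $I\times J$ and $|\hat Q-Q|\le\alpha\tau$ on the rest of $(I\times A)\cup(S\times J)$. Then \eqref{eq:est} satisfies
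\[
\|\bar Q-Q\|_\infty\le10\alpha^2k\tau .
\]
\end{lemma}

Weak anchors express each entry of $Q$ as $x^\top Wy$, where $W=Q(I,J)$. The observed row and column are close to $x^\top\hat W$ and $\hat Wy$. Multiplying out gives four terms, one for each bound in \eqref{eq:G}.

In the algorithm, Hoeffding's inequality supplies the hypothesis of Lemma~\ref{lem:me}, with $Q$ the conditional mean of the draws. So each step has error at most $\beta$, and it adds at most $2\beta$ to the loss. Under Assumption~\ref{asm:gap}, a loss below $\Delta_{\min}$ in one step must be zero, and nothing accumulates. The full proofs are in the appendices.

\subsection{Discussion of the Threshold}\label{sec:disc}

The proof of \cite[Lemma 12]{scy} uses the bound $\|\hat W^\dagger\|\le2/\sigma_d(W)$, and it assumes that the entrywise noise, here $\alpha\tau$, is no larger than $\|Q\|_\infty$. Suppose, with a factor of two to spare, that $\|Q\|_\infty>2\alpha\tau$. Definition~\ref{def:anchor} then gives $\sigma_d(W)>2\tau$. If the bound on $\hat W^\dagger$ holds, every nonzero singular value of $\hat W$ exceeds $\tau$. So $G=\hat W^\dagger$, and \eqref{eq:est} is exactly \eqref{eq:plain}.

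One could also correct \eqref{eq:plain} by inverting only the $d$ largest singular values. In the same regime this is again our estimator. Indeed, the noise bounds of Lemma~\ref{lem:me} give $\|\hat W-W\|\le\tau$, so $\sigma_d(\hat W)>\tau\ge\sigma_{d+1}(\hat W)$ by Weyl's inequality. Therefore, when each anchored matrix has an entry exceeding $2\alpha\tau$ in absolute value, Theorems~\ref{thm:gap}--\ref{thm:upd} also hold for the rank-$d$ pseudoinverse. In particular, they then hold for the exact pseudoinverse if one of the two lists has length $d$. With the threshold, no lower bound on the entries is needed.

\section{Conclusion}

The guarantees for LR-MCPI and LR-EVI rest on one property of the anchors: they reproduce every row and column with small coefficients. Using this property directly shortens the proof and removes the condition number from the bound for random anchors. For bounded $\mu$, the leading term still exceeds the lower bound $\Omega(d(|S|+|A|)H^3/\eps^2)$ of \cite{scy} by a factor of $d$ and by powers of $H$.

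\appendix

\section{Proofs of Lemmas \ref{lem:weak} and \ref{lem:me} (Entrywise Error of the Estimator)}\label{app:me}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
We have $0<\|Q\|_\infty\le\alpha\|W\|_F\le\alpha k\|Q\|_\infty$, so $\alpha k\ge1$. Since $W$ and $Q$ have equal rank, $Q(I,\cdot)$ has the same row space as $Q$ and the same column space as $W$. Hence $Q(s,\cdot)=x^\top Q(I,\cdot)$ for some $x$, and after an orthogonal projection we may take $x$ in the column space of $W$. Then
\[
\sigma_d(W)\|x\|\le\|x^\top W\|=\|Q(s,J)\|\le\sqrt k\,\|Q\|_\infty\le\alpha\sqrt k\,\sigma_d(W).
\]
Transposing gives the claim for columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:me}]
Let $W=Q(I,J)$ and $L=\alpha\sqrt k$. Fix $(s,a)$ and take $x,y$ from Definition~\ref{def:weak}. Then $\|x\|,\|y\|\le L$ and
\[
Q(s,J)=x^\top W,\qquad Q(I,a)=Wy,\qquad Q(s,a)=x^\top Wy .
\]
Define the residuals $u,v$ by
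\[
\hat Q(s,J)=x^\top\hat W+u^\top,\qquad \hat Q(I,a)=\hat Wy+v .
\]
We have $\|\hat W-W\|\le\|\hat W-W\|_F\le\tau$. Since $\tau/k\le\alpha\tau$, every observed entry has error at most $\alpha\tau$. Therefore
\[
\|u\|\le\|\hat Q(s,J)-Q(s,J)\|+\|x^\top(W-\hat W)\|\le\sqrt k\,\alpha\tau+L\tau=2L\tau ,
\]
and likewise $\|v\|\le2L\tau$. Multiplying out \eqref{eq:est} gives
\[
\bar Q(s,a)-Q(s,a)=x^\top(\hat WG\hat W-W)y+x^\top(\hat WG)v+u^\top(G\hat W)y+u^\top Gv .
\]
By \eqref{eq:G}, the four middle matrices have norms at most $2\tau$, $1$, $1$ and $1/\tau$. So the four terms are at most $2L^2\tau$, $2L^2\tau$, $2L^2\tau$ and $4L^2\tau$ in absolute value. These add up to $10\alpha^2k\tau$.
\end{proof}

\section{Inductive Argument for Theorems \ref{thm:gap}, \ref{thm:pol}, and \ref{thm:upd}}\label{app:ind}

By Lemma~\ref{lem:weak}, it suffices to treat weak anchors. Let $F_h=\hat V_h$ for LR-EVI and $F_h=V^{\hat\pi}_h$ for LR-MCPI. Define
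\[
M_h=r_h+P_hF_{h+1},\qquad e_h=\|V^*_h-F_h\|_\infty+\|F_h-V^{\hat\pi}_h\|_\infty .
\]
Then $e_{H+1}=0$ and $\|V^*_h-V^{\hat\pi}_h\|_\infty\le e_h$. Both $M_h$ and $e_{h+1}$ are determined before step $h$ begins.

\head{Concentration.}
Condition on everything that precedes the draws of step $h$, including $I_h$ and $J_h$. The draws at $(s,a)$ are independent with mean $M_h(s,a)$. If $e_{h+1}\le H-h$, then $-(H-h)\le F_{h+1}\le2(H-h)$. In either algorithm the draws then lie in an interval of length $3(H-h+1)$. By Hoeffding's inequality, an average of $N$ of them differs from its mean by more than $t$ with probability at most
\[
2\exp\Big(-\frac{2Nt^2}{9(H-h+1)^2}\Big).
\]
By \eqref{eq:params}, this is at most $2e^{-\ell}=\delta/(H|S||A|)$ for both $(N,t)=(N_h,\alpha\tau)$ and $(N,t)=(N_h^\#,\tau/k)$. Take a union bound over $(s,a,h)$ and apply Lemma~\ref{lem:me}. With probability at least $1-\delta$, the following holds for every $h$:
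\begin{equation}\label{eq:good}
\text{if $e_{h+1}\le H-h$ and $I_h,J_h$ are weak anchors for $M_h$, then }\|\bar Q_h-M_h\|_\infty\le\beta .
\end{equation}
We work on this event from now on.

\head{One Step.}
Suppose that $\|\bar Q_h-M_h\|_\infty\le\beta$. The functions
\[
m(s)=\max_aM_h(s,a),\qquad g(s)=M_h(s,\hat\pi_h(s))
\]
are both within $\beta$ of $\hat V_h$. We have $F_h=\hat V_h$ for LR-EVI and $F_h=g$ for LR-MCPI. In both cases,
\[
\|m-F_h\|_\infty+\|F_h-g\|_\infty\le2\beta .
\]
Expectations and maxima do not increase sup-norm distances, so \eqref{eq:bellman} gives
\[
\|V^*_h-m\|_\infty\le\|Q^*_h-M_h\|_\infty\le\|V^*_{h+1}-F_{h+1}\|_\infty,\qquad
\|g-V^{\hat\pi}_h\|_\infty\le\|F_{h+1}-V^{\hat\pi}_{h+1}\|_\infty .
\]
By the triangle inequality,
\begin{equation}\label{eq:step}
e_h\le e_{h+1}+2\beta,\qquad \|\bar Q_h-Q^*_h\|_\infty\le e_{h+1}+\beta .
\end{equation}

\head{Correctness.}
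In Theorems~\ref{thm:pol} and~\ref{thm:upd}, the anchored matrix is $M_h$, and $2\beta=\eps/H\le1$. Backward induction with \eqref{eq:good} and \eqref{eq:step} bounds both $e_h$ and $\|\bar Q_h-Q^*_h\|_\infty$ by $(H-h+1)\eps/H\le\eps$.

In Theorem~\ref{thm:gap}, suppose that $e_{h+1}=0$. Then $M_h=Q^*_h$ is the anchored matrix, so \eqref{eq:good} and \eqref{eq:step} give $e_h\le2\beta<\Delta_{\min}$. But now $e_h=\max_s\big(V^*_h(s)-Q^*_h(s,\hat\pi_h(s))\big)$, which is either zero or at least $\Delta_{\min}$. Hence $e_h=0$, and by induction $\hat\pi$ is optimal.

\head{Sample Complexity.}
Since $\alpha k\ge1$ and $\beta\le H$, we have $N_h=O(\alpha^2k^2H^2\ell/\beta^2)$ and $N_h^\#\le2\alpha^2k^2N_h$. The total number of draws is at most
\[
\sum_{h=1}^H\big(k(|S|+|A|)N_h+k^2N_h^\#\big)=O(\Lambda H^3\ell/\beta^2).
\]
A draw costs one sample in LR-EVI and at most $H$ samples in LR-MCPI. Substituting the values of $\beta$ gives the three bounds. \qed

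\section{Proofs of Lemma \ref{lem:random} and Corollary \ref{cor:random} (Random Anchors)}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Write $Q=U\Sigma Y^\top$ and $z_s=\sqrt{|S|/(\mu d)}\;U(s,\cdot)^\top\in\R^d$. Then $\|z_s\|\le1$, and $\E\langle z_s,w\rangle^2=\|w\|^2/(\mu d)$ for uniform $s$ and fixed $w$. Let $I=(s_1,\dots,s_k)$. Starting from any $w_0\in\R^d$, set
\[
x_t=\langle z_{s_t},w_{t-1}\rangle,\qquad w_t=w_{t-1}-x_tz_{s_t}\qquad(t=1,\dots,k).
\]
Expanding the square gives $\|w_t\|^2\le\|w_{t-1}\|^2-x_t^2$. Summing over $t$ shows that $\|x\|\le\|w_0\|$ for every list and every $w_0$. For fixed $w_0$, taking conditional expectations shows that
\[
\E\|w_k\|^2\le\Big(1-\frac1{\mu d}\Big)^k\|w_0\|^2 .
\]

Now $w_k=Tw_0$ for a matrix $T$ that depends only on $I$. Summing the last bound over the standard basis gives $\E\|T\|_F^2\le de^{-k/(\mu d)}\le\rho/8$. By Markov's inequality, $\|T\|\le\frac12$ with probability at least $1-\rho/2$. On this event, given any state $s$, start from $w_0=(\mathrm{Id}-T)^{-1}z_s$. Then
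\[
z_s=w_0-w_k=\sum_{t=1}^kx_tz_{s_t},\qquad \|x\|\le\|w_0\|\le2 .
\]
Each row $Q(s,\cdot)$ is the same linear function of $z_s$, so $Q(s,\cdot)=x^\top Q(I,\cdot)$. The same argument applies to the columns, and a union bound finishes the proof, since $\alpha=2/\sqrt k$ gives $\alpha\sqrt k=2$ and $\alpha k\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The matrix $M_h$ is determined before $I_h$ and $J_h$ are drawn. Apply Lemma~\ref{lem:random} conditionally, with $\rho=\delta/H$. With probability at least $1-\delta$, the lists are weak $(k,2/\sqrt k)$-anchors for $M_h$ at every step at which $M_h$ has rank $d$ and is $\mu$-incoherent. On the intersection of this event with \eqref{eq:good}, the induction of Appendix~\ref{app:ind} applies unchanged. Finally, $\alpha^2k^3=4k^2$ and $\alpha^4k^6=16k^4$.
\end{proof}

\end{document}
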